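\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\ReLU}{\mathtt{ReLU}}
\DeclareMathOperator{\GL}{GL}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1.}}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{example}[proposition]{Example}

\title{Layerwise equivariance of two-layer ReLU-networks\\ by counting active neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A symmetry of a neural network need not be visible in its individual layers.
B\"okman and Kahl proved that for two-layer ReLU-networks with invertible weights it always is,
and that it acts on the hidden neurons by a permutation and a positive scaling.
We give a simpler proof of their result, based on one observation:
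a symmetry cannot change the number of active neurons, since that number is the codimension of a level set of the network.
Applied to the signed basis vectors, this observation is the statement that the hidden action is a scaled permutation.
The same count handles biases, and a short reduction recovers their result on invariant networks.
\end{abstract}

\section{Introduction}
Composing equivariant layers produces an equivariant network.
\citet{bokman} asked about the converse, in order to understand what a network looks like inside once it has learnt a symmetry.
Their main theorem \citep[Proposition~2.3]{bokman} settles the question for networks $x\mapsto W_2\ReLU(W_1x)$ with invertible $W_1$ and $W_2$.
It lists all pairs of representations for which such a network is equivariant, and shows that each pair makes every layer equivariant.

After a change of coordinates, the task is to find the invertible matrices $A$ and $B$ with $\ReLU(Ay)=B\ReLU(y)$ for all $y$.
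The simplest earlier proof known to us is that of \citep[Appendix~B.1]{bokman}.
It first shows that $A$ is nonnegative and equal to $B$.
Its main step is then an argument by contradiction: it supposes that a row of $A$ has two nonzero entries, builds a test vector from those entries, and computes both sides of the equation.
Biases are treated by a further lemma with four more substitutions \citep[Appendix~E]{bokman}.

We look instead at which inputs the network fails to distinguish.
This shows directly that $y$ and $Ay$ have the same number of positive entries, and the columns of $A$ can be read off from that statement.
The test vector, the calculation with matrix entries and the contradiction all disappear.
The only outside fact needed is that invertible linear maps preserve dimension.
The full theorem, for arbitrary groups, is proved in Section~\ref{sec:count}.
The appendices contain extensions on which that proof does not depend.

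\subsection{Related work}

\myparagraph{Matrices compatible with an activation}
\citet{wood} studied which representations of finite groups commute with pointwise activations, a question taken further by \citet{pacini} and \citet{gibson}.
The invertible solutions of $\ReLU(Ay)=B\ReLU(y)$ are given by \citet[Table~1]{godfrey}, to whom \citep{bokman} attributes the result; see also \citep[Proposition~3.4]{tran}.
\citet[Theorem~3.3]{godfrey} also describe the resulting group as the stabilizer of the set of positive coordinate rays.
Another short route is to show that $A$ and $A^{-1}$ are nonnegative and quote the classical fact that such a matrix is a scaled permutation \citep{berman}.
This moves the main step into the quoted fact.
We do not assume any of these results.

\myparagraph{Identifiability}
The parameters that represent a given shallow ReLU-network are classified by \citet{petzka} and by \citet{ramakrishnan}, whose method rests on the non-differentiability of $\ReLU$.
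\citet{agrawal} use identifiability to classify invariant shallow networks, and \citet{shahverdi} deduce layerwise equivariance at any depth from an identifiability hypothesis.
This approach covers more architectures, but in the present case verifying the hypothesis includes solving the equation above.

\myparagraph{Level sets of ReLU-layers}
The shape of the preimages of a ReLU-layer is well known and has been used to study invertibility and the contraction of data \citep{behrmann,carlsson,vallin}.
Our contribution is to use their dimension to determine the symmetries of the network, which we have not seen done before.
The initial change of coordinates and the evaluation at signed basis vectors are already in \citep{bokman}.

\subsection{Limitations}
The theorem is due to \citep{bokman}, and only the argument is offered as new.
The original proof is already short, so the gain lies more in replacing calculation by a single invariant than in the number of lines.
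As in the original theorem, the first weight matrix must be invertible.
We do not address the conjectures in \citep{bokman} about trained CNNs.

\section{Layerwise equivariance}
Let $G$ be any group.
A representation of $G$ on $\R^m$ is a homomorphism $G\to\GL(\R^m)$.
A map $f$ is \emph{equivariant} from a representation $\rho$ to a representation $\rho'$ when $f\circ\rho(g)=\rho'(g)\circ f$ for every $g\in G$.
We study networks
\[
  f(x)=W_2\ReLU(W_1x),\qquad \ReLU(y)_i=\max(y_i,0),
\]
with given representations $\rho_0$ on the input and $\rho_2$ on the output.
The network is \emph{layerwise equivariant} if some representation $\rho_1$ on the hidden space makes $W_1$ equivariant from $\rho_0$ to $\rho_1$, $\ReLU$ from $\rho_1$ to $\rho_1$, and $W_2$ from $\rho_1$ to $\rho_2$.

A \emph{scaled permutation} is a product $PD$ of a permutation matrix and a diagonal matrix with positive diagonal.
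We write $e_1,\dots,e_m$ for the standard basis.
The dimension of a subset of $\R^m$ means the dimension of its affine hull.
The idea of the proof can be seen in the plane.

\begin{example}
On $\R^2$, the level sets of $\ReLU$ through $(0,0)$, $(1,0)$ and $(1,1)$ are
\[
  (-\infty,0]\times(-\infty,0],\qquad \{1\}\times(-\infty,0],\qquad \{1\}\times\{1\}.
\]
They are a quadrant, a half-line and a point: each positive entry, or \emph{active neuron}, removes one dimension.
No linear symmetry of $\ReLU$ can send $(1,0)$ to $(1,1)$, as it would have to collapse a half-line to a point.
\end{example}

\subsection{From level sets to permutation representations}
\label{sec:count}

\begin{proposition}[{\citet[Proposition~2.3]{bokman}}]
\label{prop:main}
Let $W_1,W_2\in\R^{m\times m}$ be invertible and let $\rho_0,\rho_2$ be representations of $G$ on $\R^m$.
The network $f(x)=W_2\ReLU(W_1x)$ is equivariant from $\rho_0$ to $\rho_2$ if and only if for each $g\in G$ there is a scaled permutation $P(g)D(g)$ with
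\begin{equation}\label{eq:reps}
  \rho_0(g)=W_1^{-1}P(g)D(g)W_1,\qquad \rho_2(g)=W_2P(g)D(g)W_2^{-1}.
\end{equation}
In that case $\rho_1(g)=P(g)D(g)$ makes $f$ layerwise equivariant.
\end{proposition}

\begin{proof}
Fix $g$ and put $A=W_1\rho_0(g)W_1^{-1}$ and $B=W_2^{-1}\rho_2(g)W_2$.
In the variable $y=W_1x$, equivariance under $g$ reads
\begin{equation}\label{eq:AB}
  \ReLU(Ay)=B\ReLU(y)\qquad\text{for all }y\in\R^m,
\end{equation}
while \eqref{eq:reps} reads $A=B=PD$.
The latter implies the former, since $\ReLU$ commutes with permuting and positively scaling coordinates.

Conversely, assume \eqref{eq:AB}.
As $B$ is injective, $\ReLU(Az)=\ReLU(Ay)$ exactly when $\ReLU(z)=\ReLU(y)$.
So the invertible map $A$ takes the level set through $y$ onto the level set through $Ay$, and the two have the same dimension.
The level set through $y$ is a product with a point for each positive entry of $y$ and a half-line for each other entry.
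Hence
\begin{equation}\label{eq:count}
  \text{$y$ and $Ay$ have the same number of positive entries.}
\end{equation}
For $y=\pm e_k$, this says that column $k$ of $A$ has one positive entry and no negative entries.
Being invertible, $A$ is therefore a scaled permutation, and $Be_k=\ReLU(Ae_k)=Ae_k$ gives $B=A$.

Finally, $\rho_1=W_1\rho_0W_1^{-1}$ is a representation.
With $A=B=\rho_1(g)$, the definition of $A$, equation \eqref{eq:AB} and the definition of $B$ are the equivariance of $W_1$, $\ReLU$ and $W_2$ respectively.
\end{proof}

To reach \eqref{eq:count} we used only that $B$ is an injective map and that $A$ is a bijection preserving dimension.
Invertible affine maps have both properties, so the count is unchanged when the layers have biases (Appendix~\ref{app:bias}).
In Appendix~\ref{app:invariant} we replace invertibility of $W_2$ by the condition that it has no zero column, which covers invariant networks with scalar output.

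\section{Conclusions and future work}
For a two-layer ReLU-network with invertible weights, the number of active neurons can be read off from the level sets of the network, so every symmetry preserves it.
This accounts for the scaled permutations in the theorem of B\"okman and Kahl.
Symmetries permute the level sets of deeper and wider networks too, but the dimension of a level set then no longer simply counts the inactive neurons of one layer.
It would be interesting to know how much of the hidden group action the level sets still determine.

\appendix

\section{Invariant networks and other output layers}
\label{app:invariant}
Invariant networks receive a separate proof in \citep[Appendix~B.2]{bokman}, which has to rule out cancellation between neurons.
They can instead be reduced to \eqref{eq:AB}, using the standard fact that order isomorphisms preserve least upper bounds.
Inequalities between vectors are understood entrywise.

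\begin{proposition}
Let $W_1\in\R^{m\times m}$ be invertible and let $W_2\in\R^{n\times m}$ have no zero column.
Then $f(x)=W_2\ReLU(W_1x)$ is equivariant from $\rho_0$ to $\rho_2$ if and only if every $\rho_1(g)=W_1\rho_0(g)W_1^{-1}$ is a scaled permutation satisfying $W_2\rho_1(g)=\rho_2(g)W_2$.
In that case $\rho_1$ makes $f$ layerwise equivariant.
\end{proposition}

\begin{proof}
The conditions make all three layers equivariant, and hence also $f$.
For the converse, put $h(y)=W_2\ReLU(y)$ and $A=\rho_1(g)$, so that $h(Ay)=\rho_2(g)h(y)$.
Since $A$ and $\rho_2(g)$ are invertible, $h$ is constant near $y$ exactly when it is constant near $Ay$.
The points near which $h$ is constant form the open negative orthant: $h$ vanishes there, whereas $y_k\ge0$ gives
\[
  h(y+\varepsilon e_k)-h(y)=\varepsilon W_2e_k\neq0\qquad\text{for all }\varepsilon>0.
\]
So $A$ maps this orthant onto itself, and likewise its closure.
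That is, $y\le z$ if and only if $Ay\le Az$.
As $\ReLU(y)$ is the least upper bound of $y$ and $0$, we get $\ReLU(Ay)=A\ReLU(y)$.
This is \eqref{eq:AB} with $B=A$, so $A$ is a scaled permutation by the proof of Proposition~\ref{prop:main}.
Lastly, $W_2Ae_k=h(Ae_k)=\rho_2(g)W_2e_k$ for each $k$.
\end{proof}

Take $W_2=(s_1,\dots,s_m)$ with $s_k=\pm1$, and let $\rho_2$ be trivial.
If $\rho_1(g)e_k=d_ke_{\pi(k)}$ with $d_k>0$, the condition on $W_2$ becomes $d_ks_{\pi(k)}=s_k$, which means $d_k=1$ and $s_{\pi(k)}=s_k$.
Thus $f$ is invariant exactly when each $\rho_1(g)$ is a permutation matrix that preserves the signs of the output weights.
This is the result of \citep[Appendix~B.2]{bokman}.

\section{Layers with bias}
\label{app:bias}
We now prove the affine version of the theorem \citep[Appendix~E]{bokman}, with the conditions on the biases written out.

\begin{proposition}
Let $W_1,W_2\in\R^{m\times m}$ be invertible and let $t_1,t_2\in\R^m$.
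Then $f(x)=W_2\ReLU(W_1x+t_1)+t_2$ is equivariant from $\rho_0$ to $\rho_2$ if and only if for each $g$ there is a scaled permutation satisfying \eqref{eq:reps}, and in addition $P(g)D(g)t_1=t_1$ and $\rho_2(g)t_2=t_2$.
In that case $\rho_1(g)=P(g)D(g)$ makes $\ReLU$ and both affine layers equivariant.
\end{proposition}

\begin{proof}
The conditions make all three layers equivariant, and hence also $f$.
For the converse, define $A$ and $B$ as before, and put $a=t_1-At_1$ and $b=W_2^{-1}(\rho_2(g)t_2-t_2)$.
In the variable $y=W_1x+t_1$, equivariance reads
\[
  \ReLU(Ay+a)=B\ReLU(y)+b.
\]
The affine bijection $y\mapsto Ay+a$ therefore takes level sets of $\ReLU$ onto level sets, so $y$ and $Ay+a$ have the same number of positive entries.
Taking $y=0$ gives $a\le0$, and taking $y=(\varepsilon,\dots,\varepsilon)$ with $\varepsilon\downarrow0$ gives $a\ge0$.
Hence $a=0$ and $b=\ReLU(a)=0$.
We are back at \eqref{eq:AB}, so $A=B=PD$, and $a=b=0$ are the stated conditions on the biases.
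\end{proof}

\end{document}
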